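# Exchangeability of residual-based Knockoffs: Gaussian vectors and directed polymers

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based bounds on the False Discovery Proportion (FDP) require synthetic variables that are exchangeable with the original ones. For non-Gaussian data, a convenient recipe is to regress each variable on the others and add shuffled residuals to the fitted values. We find all distributions with a positive continuous density for which this recipe can be exact, allowing sequential nonlinear regressions and arbitrary noise. Apart from independent coordinates, there are two families: Gaussian vectors, and a family built from the partition function of a directed polymer. The second has a closed-form Knockoff sampler, whatever its treewidth. With linear regressions only the Gaussian family remains, and with parallel generation neither does. We give examples in which the recipe, run with the true regression functions, has an FDP tending to one.

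## 1 Introduction

Conditional variable selection asks which variables carry information on an outcome once all the others are known. Model-X Knockoffs (Candès et al., 2018) answer this question by making each variable compete with a synthetic copy. The KOPI method of Blain et al. (2023) turns these competitions into upper bounds on the FDP. Such guarantees assume that exchanging variables with their copies leaves the joint distribution unchanged.

Copies with this property are easy to build for Gaussian data. Blain et al. (2023, Appendix E.2) observe that their brain images are far from Gaussian, and use another generator. Each variable is regressed on the others, and shuffled residuals are added to the prediction. This construction names no parametric model, and one may hope that a good enough regression method makes it widely valid. *For which distributions can it produce valid Knockoffs?*

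We answer this question in every dimension, for positive continuous densities and with no differentiability assumption. After a refresher on Knockoffs, we introduce *polymer laws*, a non-Gaussian family for which a sequential version of the recipe is exact. We then prove that polymer laws, Gaussian vectors and independent coordinates are the only possibilities. The recipe therefore assumes a parametric model of dependence, with $O(p^2)$ parameters for $p$ variables. We also show that outside this model it cannot become exact in the limit. Finally, we examine the consequences for FDP control.

## 2 Related work

The Sequential Conditional Independent Pairs (SCIP) algorithm of Candès et al. (2018) is exact for any distribution, but its conditional laws are rarely tractable. Practical exact samplers exist for Gaussian vectors, hidden Markov models (Sesia et al., 2019) and some other latent variable models (Gimenez et al., 2019). Bates et al. (2021) characterize all Knockoff distributions sequentially and give samplers whose cost is governed by treewidth.

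The closest work is Blain et al. (2024), who develop sequential and parallel residual generators with general learners. To our knowledge, exactness of such generators for dependent variables has been established only in the Gaussian case. Reyero-Lobo et al. (2026) resample one variable at a time, without seeking an exchangeable copy of the whole vector. Error bounds for inexact Knockoffs are given by Barber et al. (2020) and, asymptotically for particular statistics, by Fan et al. (2025).

Our problem is related to the specification of distributions by their conditionals (Arnold et al., 2001). Hoyer et al. (2009) and Zhang and Hyvärinen (2009) study thrice differentiable bivariate densities that have additive noise in both directions, and log-gamma noise appears in the latter's classification. Our condition is different because each regression also involves the Knockoffs already drawn, and polymer laws generally do not have additive noise in both directions. We use the classical fact that a location family which is also a one-parameter exponential family is Gaussian or log-gamma (Ferguson, 1962). From directed polymers (see Seppäläinen, 2012) we borrow only the form of the partition function.

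## 3 Refresher on Knockoffs

**Notation.** We write $[p]=\{1,\dots,p\}$, and $\mathbf x_{-j}$ for $\mathbf x$ without its $j$th coordinate. A function is *free of* a variable if it does not depend on it. For functions on $\mathbb R$, $g\equiv h$ means that $g-h$ is constant. We often use the following fact: if $e^\varphi$ is integrable and $\varphi(\cdot-t)\equiv\varphi(\cdot-t')$, then $t=t'$.

**Problem setup.** We observe $n$ independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$. The null set is $\mathcal H_0=\{j: y\perp x_j\mid\mathbf x_{-j}\}$, and $\mathrm{FDP}(S)=|S\cap\mathcal H_0|/(|S|\vee1)$. *Throughout, $\mathbf x$ has a continuous and everywhere positive density.*

**Knockoffs.** A Knockoff copy $\tilde{\mathbf x}$ is drawn without using $y$. The law of $(\mathbf x,\tilde{\mathbf x})$ must be invariant under each swap $x_j\leftrightarrow\tilde x_j$. A Knockoff statistic $\mathbf W$ is a function of the augmented data such that swapping the $j$th pair of columns changes the sign of $W_j$ and nothing else.

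**KOPI.** Set $\pi_j=(1+|\{k:W_k\le -W_j\}|)/p$ if $W_j>0$, and $\pi_j=1$ otherwise. For thresholds $t_1\le\dots\le t_{k_{\max}}$, the Joint Error Rate $\mathrm{JER}(\mathbf t)$ is the probability that, for some $k$, at least $k$ null $\pi_j$ fall below $t_k$ (Blanchard et al., 2020). Theorem 1 of Blain et al. (2023) states that valid Knockoffs satisfy $\mathrm{JER}(\mathbf t)\le\mathrm{JER}^0(\mathbf t)$. Here $\mathrm{JER}^0$ is computed from the statistics $\pi^0$ of $p$ null variables with distinct $|W_j|$ and independent fair signs. With one Knockoff draw, KOPI chooses $\mathbf t$ with $\mathrm{JER}^0(\mathbf t)\le\alpha$ and returns a largest set $S$ such that
$$V^{\mathbf t}(S):=\min_k\big(k-1+|\{j\in S:\pi_j>t_k\}|\big)\le q|S|.$$

**Definition 1 (Residual generator).** Let $\mathbf v_j=(\mathbf x_{-j},\tilde x_1,\dots,\tilde x_{j-1})$. A residual generator sets
$$\tilde x_j=m_j(\mathbf v_j)+\xi_j,\qquad j=1,\dots,p,\tag{1}$$
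where the $m_j$ are locally bounded Borel functions and $\mathbf x,\xi_1,\dots,\xi_p$ are independent. The generator is *linear* if the $m_j$ are affine, *parallel* if each $m_j$ depends only on $\mathbf x_{-j}$, and *exact* if $\tilde{\mathbf x}$ is a Knockoff copy.

This is the large-sample form of the recipe, in which a shuffled residual becomes an independent draw. We do not require $m_j$ to be a conditional mean. The generator of Blain et al. (2023) is linear and parallel. Their pseudo-code indexes the shuffle by variables; we take it in the usual sense of permuting the entries of each residual vector.

**Lemma 1.** *A residual generator is exact if and only if*
$$(x_j,\mathbf v_j)\overset d=(\tilde x_j,\mathbf v_j)\quad\text{for all } j.\tag{2}$$
*In that case it coincides with SCIP, so it is unique in law. Moreover, $\xi_j$ and $(\mathbf x,\tilde x_1,\dots,\tilde x_j)$ have positive continuous densities $e^{\varphi_j}$ and $e^{F_j}$. After a change on a null set, $m_j$ is continuous and, everywhere,*
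$$F_{j-1}=\varphi_j\big(x_j-m_j(\mathbf v_j)\big)+C_j(\mathbf v_j),\qquad F_j=F_{j-1}+\varphi_j\big(\tilde x_j-m_j(\mathbf v_j)\big)\tag{3}$$
*for some function $C_j$.*

The proof is in Appendix A.1.

## 4 Main contribution: the distributions that admit residual Knockoffs

### 4.1 Polymer laws and their Knockoffs

Add a source $0$ and a sink $\infty$ to the ordered set $[p]$, and give each pair $i<j$ a weight $c_{ij}\ge0$. For $\mathbf u\in(0,\infty)^p$, the total weight of the increasing paths from source to sink is
$$Z(\mathbf u)=\sum_{k\ge1}\ \sum_{j_1<\dots<j_k}c_{0j_1}u_{j_1}c_{j_1j_2}u_{j_2}\cdots u_{j_k}c_{j_k\infty}.$$
The weights of the paths reaching $j$ and leaving $j$ satisfy
$$r_j=c_{0j}+\sum_{1\le i<j}r_iu_ic_{ij},\qquad \ell_j=c_{j\infty}+\sum_{j<k\le p}c_{jk}u_k\ell_k .$$
Thus $r_j$ involves only earlier variables and $\ell_j$ only later ones. The function $Z=\sum_j r_ju_jc_{j\infty}$ is affine in each $u_j$, with slope $r_j\ell_j$.

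**Definition 2 (Polymer law).** Take weights for which all $r_j$ and $\ell_j$ are positive, and numbers $a_j>0$, $\lambda_j\neq0$. The polymer law is the law on $\mathbb R^p$ with density proportional to
$$g_0(\mathbf x)=e^{-Z(\mathbf u)}\prod_j\Big(\frac{u_j}{\ell_j(\mathbf u)}\Big)^{a_j},\qquad u_j=e^{\lambda_jx_j},$$
whenever this function is integrable. The same definition applies to any subset of $[p]$ with its induced order.

Integrability holds, for instance, when all $c_{0j}$ and $c_{j\infty}$ are positive. Indeed, $Z\ge\sum_jc_{0j}c_{j\infty}u_j$ and $\ell_j\ge c_{j\infty}$.

**Proposition 1.** *Let $\mathbf x$ have a polymer law. Draw independent $\gamma_j\sim\mathrm{Gamma}(a_j,1)$ and set successively*
$$\tilde u_j=\frac{\gamma_j}{r_j(\mathbf u+\tilde{\mathbf u})\,\ell_j(\mathbf u)},\qquad \tilde x_j=\lambda_j^{-1}\log\tilde u_j.\tag{4}$$
*This is an exact residual generator. The density of $(\mathbf x,\tilde{\mathbf x})$ is proportional to*
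$$g_p=e^{-Z(\mathbf u+\tilde{\mathbf u})}\prod_j\big(u_j\,\tilde u_j\,r_j(\mathbf u+\tilde{\mathbf u})\big)^{a_j}.\tag{5}$$

*Proof.* Equation (4) has the form (1), with $\xi_j=\lambda_j^{-1}\log\gamma_j$. Let $\mathbf s^{(j)}=\mathbf u+(\tilde u_1,\dots,\tilde u_j,0,\dots,0)$ and
$$g_j=e^{-Z(\mathbf s^{(j)})}\prod_iu_i^{a_i}\prod_{i\le j}\big(\tilde u_i\,r_i(\mathbf s^{(j)})\big)^{a_i}\prod_{i>j}\ell_i(\mathbf u)^{-a_i}.$$
With $r_j$ and $\ell_j$ evaluated as in (4),
$$g_j/g_{j-1}=(\tilde u_jr_j\ell_j)^{a_j}e^{-\tilde u_jr_j\ell_j}.\tag{6}$$
This ratio is the conditional density of $\tilde x_j$, multiplied by the constant $\Gamma(a_j)/|\lambda_j|$. Induction gives (5), which is invariant under every swap. ∎

The sampler needs one backward pass for the $\ell_j$ and one forward pass for the $r_j$, so its cost is linear in the number of nonzero weights. Sparsity is not required. When all weights equal one, $Z=\prod_j(1+u_j)-1$, every pair of variables is conditionally dependent, and
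$$\tilde u_j=\frac{\gamma_j}{\prod_{i<j}(1+u_i+\tilde u_i)\prod_{k>j}(1+u_k)}.$$

### 4.2 Classification

**Theorem 1.** *The vector $\mathbf x$ admits an exact residual generator if and only if $[p]$ splits into possibly empty sets $\mathcal G,\mathcal P,\mathcal I$ such that:*

1. *$\mathbf x_{\mathcal G}$, $\mathbf x_{\mathcal P}$ and the individual variables $x_j$, $j\in\mathcal I$, are mutually independent;*
2. *$\mathbf x_{\mathcal G}$ is Gaussian;*
3. *$\mathbf x_{\mathcal P}$ has a polymer law.*

For sufficiency, treat the independent blocks separately. Use independent copies on $\mathcal I$ and Proposition 1 on $\mathcal P$. On $\mathcal G$ use SCIP, whose conditional laws are Gaussian with affine mean and constant variance. Necessity is proved in Sections 4.3 and 4.4.

Call $\mathbf x$ *essentially Gaussian* if it has such a splitting with $\mathcal P=\emptyset$.

**Corollary 1.**

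1. *An exact parallel generator exists if and only if the coordinates of $\mathbf x$ are independent.*
2. *An exact linear generator exists if and only if $\mathbf x$ is essentially Gaussian.*
3. *Exact generators exist for every ordering of the variables if and only if $\mathbf x$ is essentially Gaussian.*
4. *If $\mathbf x$ is centrally symmetric or sub-Gaussian, an exact generator exists if and only if $\mathbf x$ is essentially Gaussian.*

For example, no choice of regressions and noise works for a multivariate Student vector. The next result shows that the obstruction persists in the limit.

**Theorem 2.** *Suppose that $\mathbf x$ is not of the form in Theorem 1, and fix locally bounded functions $B_1,\dots,B_p$. There is $\delta>0$ such that, for every residual generator with $|m_j|\le B_j$ for all $j$, some swap moves the law of $(\mathbf x,\tilde{\mathbf x})$ by at least $\delta$ in total variation.*

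The bound applies in particular to such generators fitted on an independent sample, however large. Corollary 1 and Theorem 2 are proved in Appendices A.2 and A.3.

### 4.3 Distribution of the residuals

Call a function $\varphi$ *Gaussian* if it is a strictly concave quadratic. Call it *log-gamma* if $\varphi(x)\equiv a\lambda x-be^{\lambda x}$ with $a,b>0$ and $\lambda\ne0$. The next lemma is a form of Ferguson's theorem, which we prove for completeness.

**Lemma 2.** *Let $\varphi$ be continuous with $e^\varphi$ integrable. Suppose that $\varphi(\cdot-t)\equiv g+\kappa(t)h$ for all $t$ in a nondegenerate interval, where $g$ and $h$ are continuous. Then $\varphi$ is Gaussian or log-gamma.*

*Proof.* The function $h$ is not constant. Integrating against a test function $w$ with $\int w=0$ and $\int hw\neq0$ shows that $\kappa$ is smooth inside the interval. Differentiating in the sense of distributions gives
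$$-\varphi''(\cdot-t)=\kappa'(t)h',\qquad \varphi'''(\cdot-t)=\kappa''(t)h'.$$
Since $\varphi$ is not affine, $\kappa'(t)\ne0$. Hence $\varphi'''=\lambda\varphi''$ for some real $\lambda$, and $\varphi''$ is a multiple of $e^{\lambda x}$. Integrability of $e^\varphi$ leaves the two stated forms. ∎

After step $j$, the pair $(x_j,\tilde x_j)$ acts as two independent observations of the other variables. The following lemma exploits this.

**Lemma 3.** *Let $\varphi,\psi$ be continuous with $e^\varphi,e^\psi$ integrable. Let $m,\mu$ be continuous, with $m$ nonconstant. Suppose that, for some functions $A,B$ and all real $x,x',\theta$,*
$$\varphi(x-m(\theta))+\varphi(x'-m(\theta))+A(\theta)=\psi(\theta-\mu(x,x'))+B(x,x').\tag{7}$$
*Then each of $\varphi$ and $\psi$ is Gaussian or log-gamma.*

*Proof.* Set $\nu(x)=\mu(x,x)$ and $\Psi_t=\psi(\cdot-t)-\psi(-t)$. Comparing (7) at $(x,x')$, $(x,x)$ and $(x',x')$ gives
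$$2\Psi_{\mu(x,x')}=\Psi_{\nu(x)}+\Psi_{\nu(x')}.\tag{8}$$
If $\nu$ were constant, (7) with $x=x'$ would make all the functions $\varphi(\cdot-m(\theta))$ equal up to constants, so $m$ would be constant. There is therefore a point $x_0$ such that $\nu$ is nonconstant on every neighborhood of $x_0$.

Since $\psi$ is not affine, there is a test function $w$ with $\int w=0$ such that the smooth function $G(t)=\int\Psi_tw$ has a nonzero derivative at $\nu(x_0)$. Choose an open interval $U\ni\nu(x_0)$ on which $G$ is strictly monotone, and an open interval $I\ni x_0$ with $\mu(I\times I)\subset U$. The interval $T=\nu(I)$ is nondegenerate.

For $x,x'\in I$, equation (8) shows that $G(\mu(x,x'))$ is the midpoint of $G(\nu(x))$ and $G(\nu(x'))$. Using (8) again, for each $\theta$ the continuous map $z\mapsto\Psi_{G^{-1}(z)}(\theta)$ preserves midpoints on $G(T)$, and hence is affine. Lemma 2 therefore applies to $\psi$.

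In both resulting cases, $\psi(\theta-t)$ is the sum of a function of $\theta$, a function of $t$, and one product $h(\theta)\kappa(t)$. Taking $x=x'$ in (7) gives $2\varphi(\cdot-m(\theta))\equiv g+h(\theta)\,\kappa\circ\nu$ for a continuous $g$. Since $m(\mathbb R)$ is a nondegenerate interval, Lemma 2 applies to $\varphi$. ∎

**Lemma 4.** *Consider an exact generator. If $\varphi_j$ is neither Gaussian nor log-gamma, then $x_j$ is independent of $\mathbf x_{-j}$, and every $m_i$ is free of $(x_j,\tilde x_j)$.*

*Proof.* Write $j\to k$ if $j<k$ and $m_j$ is not free of $x_k$. For $j<k$, equation (3) gives
$$\varphi_j(x_j-m_j)+\varphi_j(\tilde x_j-m_j)+C_j+(F_{k-1}-F_j)=\varphi_k(x_k-m_k)+C_k,\tag{9}$$
where $F_{k-1}-F_j=\sum_{j<i<k}\varphi_i(\tilde x_i-m_i)$. We make two observations.

(a) If no $i$ with $j<i<k$ has $i\to k$, then $F_{k-1}-F_j$ is free of $x_k$.

(b) If no $i$ with $j<i<k$ has $j\to i$, then all these $m_i$ are free of $(x_j,\tilde x_j)$, and so is $F_{k-1}-F_j$. This follows by induction on $i$, using (9) with $i$ in place of $k$. The first two terms are free of $x_i$, and the next two are free of $(x_j,\tilde x_j)$. Up to a constant, $\varphi_i(\cdot-m_i)$ is thus free of $(x_j,\tilde x_j)$, and hence so is $m_i$.

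Suppose that $j\to k$ and that the hypothesis of (a) or (b) holds. Freeze all variables except $(x_j,\tilde x_j,x_k)$, at values where $m_j$ is nonconstant in $x_k$. Then (9) has the form (7), so each of $\varphi_j$ and $\varphi_k$ is Gaussian or log-gamma. Every index that occurs in an arrow occurs in one of these two kinds: take the last arrow into it, or the first arrow out of it.

The index $j$ of the statement therefore occurs in no arrow. In particular, $F_i-F_0$ is free of $x_j$ for all $i<j$. Take any $i\ne j$ and let $h=\min(i,j)$. By (3), $F_{h-1}$ is the sum of a term free of $x_i$ and a term free of $x_j$. The same is then true of $F_0$. All mixed differences of $F_0$ between $x_j$ and another coordinate thus vanish, which proves independence. Finally, the earlier $m_i$ are free of $x_j$ because no arrow enters $j$, and the induction in (b) covers all the later ones. ∎

### 4.4 Joint distribution of the variables and their Knockoffs

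*Proof of necessity in Theorem 1.* Let $\mathcal G$ and $\mathcal P$ be the sets of indices with Gaussian and log-gamma $\varphi_j$, and let $\mathcal I$ contain the rest. By Lemma 4, we may delete the variables in $\mathcal I$. Rescale those in $\mathcal G$ so that $\xi_j$ has variance one.

**Step 1: a recursion.** For $j\in\mathcal G$, set $u_j=x_j$ and $b_j(x)=-x^2/2$. For $j\in\mathcal P$, set $u_j=e^{\lambda_jx_j}$ and $b_j(x)=a_j\lambda_jx$, where $a_j,\lambda_j$ are the parameters of $\varphi_j$. Define $\tilde u_j$ likewise, and $\mathbf s^{(j)}$ as in Proposition 1. We claim that
$$F_j=\sum_ib_i(x_i)+\sum_{i\le j}b_i(\tilde x_i)+\Phi_j(\mathbf s^{(j)})\tag{10}$$
for functions $\Phi_j$ on $\mathbb R^{\mathcal G}\times(0,\infty)^{\mathcal P}$.

For $j=0$, this defines $\Phi_0$. Suppose that (10) holds for $j-1$. By (3), $\Phi_{j-1}$ is affine in $s_j$. Its slope $R_j$ is a function of $\mathbf s_{-j}$, and is negative if $j\in\mathcal P$. The conditional density of $\tilde x_j$ is proportional to $\exp(b_j(\tilde x_j)+\tilde u_jR_j)$. Normalizing it gives (10) for $j$, where, up to an additive constant,
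$$\Phi_j=\begin{cases}\Phi_{j-1}-R_j^2/2,& j\in\mathcal G,\\ \Phi_{j-1}+a_j\log(-R_j),& j\in\mathcal P.\end{cases}\tag{11}$$

**Step 2: a normal form.** Write $\mathbf w$ for the vector of those arguments $s_i$ of a function that have $i\in\mathcal G$. Say that a function of $(s_1,\dots,s_j)$ is *in normal form* if it equals
$$\tfrac12\|\mathbf w\|^2-\tfrac12\mathbf w^\top\mathbf M\mathbf w+L(\mathbf w)-\sum_{i\in\mathcal P\cap[j]}\beta_iz_i+\sum_{i\in\mathcal P\cap[j]}a_i\log r_i,\tag{12}$$
where:

- $\mathbf M$ is symmetric positive definite with determinant one, $L$ is affine, and $\beta_i\ge0$;
- $z_i=s_ir_i$ and $r_i=c_{0i}+\sum_{h\in\mathcal P,\,h<i}c_{hi}z_h$, with nonnegative coefficients that are not all zero.

Each $r_i$ is a polynomial of degree at most one in each variable, and so has no repeated factor. The triangular map $(s_i)\mapsto(z_i)$ is a bijection of the positive orthant. Rescaling $r_i$ only changes the coefficients and $L$, so we may require $r_i(1,\dots,1)=1$. Each $r_i$ is then a product of distinct irreducible polynomials $Q$, positive on the orthant and equal to one at $(1,\dots,1)$.

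We need the following uniqueness property.

$(\ast)$ *If $P$ is a polynomial and a finite sum $P+\sum_Qe_Q\log Q$ vanishes on an open set, then all $e_Q=0$ and $P=0$.*

To see this, fix $Q$, differentiate in a variable that occurs in $Q$, and clear denominators. Then $Q$ divides $e_Q\,\partial Q\prod_{Q'\ne Q}Q'$. It divides neither $\partial Q$ nor any $Q'$, so $e_Q=0$.

**Step 3: affine families of normal forms.** Suppose that $H_t$ is in normal form for each $t$ in a nondegenerate interval, and that $H_t$ is affine in $t$. We show that it has a representation (12) in which $\mathbf M$ and the $r_i$ are fixed, while $L$ and the $\beta_i\ge0$ are affine in $t$.

Choose a representation for each $t$. The coefficient of $\log Q$ in $H_t$ is $\sum_{i:\,Q\mid r_{i,t}}a_i$. It is affine in $t$ by $(\ast)$ and takes finitely many values, so it is constant. Since the $a_i$ are positive, the same finite set of factors $Q$ occurs for every $t$. The tuple $(r_{i,t})_i$ therefore takes finitely many values, and has the same value $(r_i)_i$ at two points $t_0\neq t_1$. The logarithmic part of $H_t$ equals $\sum_ia_i\log r_i$ for all $t$.

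The polynomial part of $H_t$ is affine in $t$. Within it, $\sum_i\beta_{i,t}z_{i,t}$ is free of $\mathbf w$ and has no constant term. Hence this polynomial, $\mathbf M_t$ and $L_t$ are separately affine in $t$. Taking affine combinations of the values at $t_0$ and $t_1$ gives
$$\sum_i\beta_{i,t}z_{i,t}=\sum_i\beta_i(t)z_i$$
with affine functions $\beta_i(t)$. The left side is nonnegative and $(z_i)$ covers the orthant, so $\beta_i(t)\ge0$. Finally, $\log\det\mathbf M_t=0$ for all $t$. Since $\log\det$ is strictly concave on positive definite matrices, $\mathbf M_t$ is constant.

**Step 4: induction.** We show that, for each fixed $(s_{j+1},\dots,s_p)$, the function $\Phi_j$ is in normal form in $(s_1,\dots,s_j)$. This is trivial for $j=0$.

Assume it for $j-1$, and fix $(s_{j+1},\dots,s_p)$. Since $\Phi_{j-1}$ is affine in $s_j$, Step 3 gives
$$\Phi_{j-1}=H+s_jR_j,\qquad R_j=L'(\mathbf w)-\sum_{i\in\mathcal P,\,i<j}\beta_i'z_i .$$
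Here $L'$ is an affine function. The function $H$ is obtained by letting $s_j\to0$, and is in normal form with the same $z_i$ and with coefficients $\beta_i$. We have $\beta_i+s_j\beta'_i\ge0$ throughout the range of $s_j$.

If $j\in\mathcal G$, that range is $\mathbb R$, so all $\beta'_i=0$. By (11), up to a constant,
$$\Phi_j=H+\tfrac12s_j^2-\tfrac12\big(s_j-L'(\mathbf w)\big)^2.$$
The quadratic form $\mathbf w^\top\mathbf M\mathbf w+(s_j-L'(\mathbf w)+L'(0))^2$ in $(\mathbf w,s_j)$ is positive definite with determinant one. Thus $\Phi_j$ is in normal form.

If $j\in\mathcal P$, the range is $(0,\infty)$, so all $\beta_i'\ge0$. Since $R_j<0$, the affine function $L'$ is bounded above and hence equals a constant $-c_{0j}$. Letting the $z_i$ tend to zero shows that $c_{0j}\ge0$. Set $c_{ij}=\beta_i'$ and $r_j=-R_j>0$. By (11), up to a constant,
$$\Phi_j=H-s_jr_j+a_j\log r_j,$$
which is again in normal form.

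**Step 5: conclusion.** Insert (12) into (10) with $j=p$. The density of $(\mathbf x,\tilde{\mathbf x})$ is a product of two factors. The first is the exponential of a quadratic polynomial in $(\mathbf x_{\mathcal G},\tilde{\mathbf x}_{\mathcal G})$. The second is (5) on $\mathcal P$, with $c_{i\infty}=\beta_i$. Hence the two blocks are independent and $\mathbf x_{\mathcal G}$ is Gaussian.

The $r_j$ are positive by construction. If some $\ell_j$ vanished, take the largest such $j$. Then $c_{jk}=0$ for all $k>j$, including the sink. The function (5) would depend on $x_j$ only through $u_j^{a_j}$, and would not be integrable. All $\ell_j$ are therefore positive. Integrating out the Knockoffs in reverse order with (6) shows that $\mathbf x_{\mathcal P}$ has density proportional to $g_0$. ∎

## 5 Consequences for FDP control

We first check that exactness is necessary for the guarantee of KOPI to hold for all statistics. The argument is in the spirit of the lower bound of Barber et al. (2020).

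**Proposition 2.** *Let $p\ge2$ and let $y$ be independent of $\mathbf x$. Consider a residual generator that is not exact and whose noises have densities. There are a Knockoff statistic and a threshold family with $\mathrm{JER}(\mathbf t)>\mathrm{JER}^0(\mathbf t)$.*

*Proof.* Use only the first observation. Given the unordered pairs $\{x_j,\tilde x_j\}$, there are $2^p$ ways to say which values are the originals. Choose a most probable one, breaking ties by a fixed rule. Set $W_j=1$ if it is correct at $j$, and $W_j=-1$ otherwise. This is a Knockoff statistic.

Since the generator is not exact, the $2^p$ conditional probabilities are not almost surely equal. Hence $\mathbb P(W_1=\dots=W_p=1)>2^{-p}$. For $\mathbf t=(0,\dots,0,3/(2p))\in\mathbb R^p$, the two sides of this inequality are $\mathrm{JER}(\mathbf t)$ and $\mathrm{JER}^0(\mathbf t)$. ∎

The failure can be complete at ordinary levels and with an ordinary statistic. Let $W_j=|\hat\beta_j|-|\hat\beta_{j+p}|$, where $\hat{\boldsymbol\beta}$ is the least squares fit of $y$ on $(\mathbf x,\tilde{\mathbf x})$. This is the Lasso coefficient difference with zero penalty. Give the generator the true conditional means and the true laws of the residuals, and consider two settings.

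**(a) Parallel generation, Gaussian data.** Take $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\Sigma_{ij}=\rho^{|i-j|}$ and $0<\rho<1$, which is the simulation design of Blain et al. (2023). Let $y\sim\mathcal N(0,1)$ be independent of $\mathbf x$.

**(b) Sequential generation, a shared amplitude.** Take $\mathbf x=\tau\mathbf g$ with $\mathbf g\sim\mathcal N(0,\mathbf I)$. The factor $\tau$ is independent of $\mathbf g$, takes two distinct positive values, and satisfies $\mathbb E\tau^2=1$. Let $y=x_1x_2$.

**Proposition 3.** *Fix $\alpha,q\in(0,1)$. Run KOPI with one draw, $k_{\max}=\lfloor p/50\rfloor$, and its quantile template calibrated without Monte Carlo error. In both settings, if $p\to\infty$ and $n=n(p)$ grows fast enough, the FDP tends to one in probability.*

The proof is in Appendix A.4. In setting (b), all marginal laws and all second moments of $(\mathbf x,\tilde{\mathbf x})$ are swap invariant, so checking these would not reveal the problem.

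## 6 Discussion

Regression with independently resampled residuals yields exact Knockoffs for dependent variables only within two parametric families. Polymer laws show that non-Gaussian cases exist, and they provide densely dependent designs on which exact Knockoffs are cheap. They need nonlinear regressions on the earlier Knockoffs and a suitable ordering of the variables.

Some assumption on the density is needed. Let $m$ be any increasing homeomorphism of $\mathbb R$ for which $e^{2\theta-2m(\theta)}$ is integrable, and give $x_2$ a density proportional to this function. Let $x_1$ and $\tilde x_1$ each equal $m(x_2)$ plus an independent standard exponential variable. Given $(x_1,\tilde x_1)$, the variable $m^{-1}(x_1\wedge\tilde x_1)-x_2$ is exponential with rate two. By Lemma 1, this is an infinite-dimensional family of exact generators with restricted support. We have not classified such laws, or generators that also rescale their residuals.

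Our results are theoretical and concern the large-sample form (1). They do not show that the empirical findings of Blain et al. (2023) are wrong, since a particular penalized statistic may tolerate a lack of exchangeability. They do show that, outside the families of Theorem 1, a guarantee for residual Knockoffs must rest on such a robustness property.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Swapping the $j$th pair and marginalizing shows that exactness implies (2). Conversely, under (1) and (2), each $\tilde x_j$ is drawn from the law of $x_j$ given $\mathbf v_j$, conditionally independently of $x_j$. This is SCIP, whose output is swap invariant for any law of $\mathbf x$ (Candès et al., 2018, Algorithm 1 and Appendix B of the arXiv version).

For regularity, assume inductively that $F_{j-1}$ is finite and continuous. By (2), for Lebesgue almost every $\mathbf v$, the function $e^{F_{j-1}(\cdot,\mathbf v)}$ is proportional to a density of $m_j(\mathbf v)+\xi_j$. Thus $\xi_j$ has a positive continuous density $e^{\varphi_j}$, and $F_{j-1}(\cdot,\mathbf v)\equiv\varphi_j(\cdot-m_j(\mathbf v))$ on a set of full measure.

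Approach an arbitrary $\mathbf v$ from this set. By local boundedness, the values of $m_j$ have a limit point $m^*(\mathbf v)$, and $F_{j-1}(\cdot,\mathbf v)\equiv\varphi_j(\cdot-m^*(\mathbf v))$. This relation determines $m^*(\mathbf v)$ uniquely. The function $m^*$ is locally bounded and has a closed graph, so it is continuous. It equals $m_j$ almost everywhere. Replacing $m_j$ by $m^*$ gives (3) and the continuity of $F_j$. ∎

### A.2 Proof of Corollary 1

Sufficiency follows in each case from the constructions after Theorem 1. We prove necessity.

**Part 1.** For an exact parallel generator, (2) shows that $\varphi_j(\cdot-m_j)$ is the log density of $x_j$ given $\mathbf x_{-j}$. Hence $F_0+\varphi_j(\tilde x_j-m_j)$ is symmetric in $(x_j,\tilde x_j)$. So is $F_p$, and therefore so is the difference $\sum_{k\ne j}\varphi_k(\tilde x_k-m_k)$. This sum is free of $\tilde x_j$, so it is also free of $x_j$. Each $m_k$ is thus free of each $x_j$, which makes every $x_k$ independent of $\mathbf x_{-k}$.

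For the other parts, use the splitting of Theorem 1. If $c_{ij}=0$ for all $i<j$ in $\mathcal P$, the polymer coordinates are independent and can be moved to $\mathcal I$. We assume that some such $c_{ij}$ is positive and derive a contradiction.

**Part 2.** By uniqueness, the exact generator is given by (4) on $\mathcal P$. As a function of $(x_i,\tilde x_i)$, its regression $m_j$ equals a constant minus
$$\lambda_j^{-1}\log\big(A+C(e^{\lambda_ix_i}+e^{\lambda_i\tilde x_i})\big),\qquad A\ge0,\ C>0.$$
This function is not affine.

**Part 3.** Choose $i<j$ in $\mathcal P$ with $c_{ij}>0$ and $i$ minimal. Then $r_i$ is constant and every $\ell_h$ is free of $u_i$. Fix the other coordinates arbitrarily. Up to a constant,
$$F_0=a_i\log u_i+a_j\log u_j-\sum_ha_h\log\ell_h-(Au_i+Bu_j+Cu_iu_j),$$
with $A,B\ge0$ and $C>0$. Each $\ell_h$ is affine in $u_j$, and $\ell_i$ is proportional to $A+Cu_j$.

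Take an ordering that starts with $j$ and then $i$. Neither variable is independent of the others, so by Lemma 4 both noises are Gaussian or log-gamma. The growth of $F_0$ as $u_j\to\infty$ forces the first noise to be log-gamma with parameter $\lambda_j$. By $(\ast)$ and the positivity of the $a_h$, each $\ell_h$ is then constant or proportional to $u_j$. In particular $A=0$, and $u_j$ is conditionally Gamma with some shape $a'>0$ and rate $B+Cu_i$.

After this first step, the joint log density, as a function of $x_i$, is a constant plus
$$a_i\log u_i+a'\log(B+Cu_i)-Cu_i(u_j+\tilde u_j).$$
The same argument gives $B=0$. The function $e^{F_0}$ is then proportional to a product of powers of $u_i$ and $u_j$, times $e^{-Cu_iu_j}$. Its integral along any line $\lambda_ix_i+\lambda_jx_j=\text{const}$ is infinite. This holds for all values of the other coordinates, contradicting integrability.

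**Part 4.** Let $j=\min\mathcal P$. Given $\mathbf x_{-j}$, the variable $x_j$ is distributed as a translate of $\lambda_j^{-1}\log\gamma_j$. The two tails of this law decay at different rates, so its reflection is not one of its translates. This excludes central symmetry. Also $\mathbb E\gamma_j^{-a_j}=\infty$, so $\mathbb Ee^{-a_j\lambda_jx_j}=\infty$ and $\mathbf x$ is not sub-Gaussian. ∎

### A.3 Proof of Theorem 2

Otherwise there are generators $(m^N_j,\xi^N_j)_j$ obeying the bounds, for which the effect of every swap tends to zero in total variation. We construct an exact generator one step at a time, contradicting Theorem 1.

Suppose that steps $1,\dots,j-1$ have been constructed and satisfy (2). Suppose also that, along a subsequence, $(\mathbf x,\tilde x^N_1,\dots,\tilde x^N_{j-1})$ converges in total variation to $(\mathbf x,\tilde x_1,\dots,\tilde x_{j-1})$. The limit has a density, by the induction in A.1.

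Let $K(\mathbf v)$ be the law of $x_j$ given $\mathbf v_j=\mathbf v$ in the limit, and let $K^N(\mathbf v)$ be the law of $m^N_j(\mathbf v)+\xi^N_j$. The hypothesis on the $j$th swap and the triangle inequality give
$$\mathbb E\,\|K^N(\mathbf v_j)-K(\mathbf v_j)\|_{TV}\to0.$$
Along a further subsequence, $K^N(\mathbf v)\to K(\mathbf v)$ on a Borel set $E$ of full probability, on which $K(\mathbf v)$ has a density.

Fix $\mathbf v_0\in E$ and extract again so that $m_j^N(\mathbf v_0)$ converges. Since translation is continuous in $L^1$, the law of $\xi_j^N$ converges in total variation to that of some $\xi_j$. For $\mathbf v\in E$, any limit point $s$ of the bounded sequence $m_j^N(\mathbf v)$ satisfies $s+\xi_j\sim K(\mathbf v)$. The limit point is therefore unique; call it $m_j(\mathbf v)$, and set $m_j=0$ outside $E$.

This function is Borel and locally bounded, and the step $(m_j,\xi_j)$ satisfies (2). Since $K^N\to K$ on $E$, convergence in total variation extends to the $j$th Knockoff. ∎

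### A.4 Proof of Proposition 3

**Thresholds.** The template takes $t_k$ to be the quantile of $\pi^0_{(k)}$ at a level common to all $k$. By the union bound, the calibrated level is at least $\alpha/k_{\max}$. The event $\pi^0_{(k)}<k/(2p)$ requires fewer than $k/2$ negative signs before the $k$th positive one. By Hoeffding's inequality, its probability is at most $e^{-ck}$ for an absolute constant $c>0$. For large $p$, it follows that
$$t_k\ge k/(2p)\qquad\text{whenever }\sqrt p\le k\le k_{\max}.\tag{13}$$

**Statistics.** In both settings the population least squares coefficients vanish. For fixed $p$, the vector $\sqrt n\,\hat{\boldsymbol\beta}$ thus converges in law to some $\mathcal N(0,\boldsymbol\Omega)$.

In (a), $\boldsymbol\Omega$ is the precision matrix of $(\mathbf x,\tilde{\mathbf x})$. With $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$, its quadratic form is
$$\mathbf x^\top\boldsymbol\Theta\mathbf x+\sum_j\Theta_{jj}(\tilde x_j-m_j)^2.$$
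For $1<j<p$, we have $\Theta_{jj}=d:=(1+\rho^2)/(1-\rho^2)$ and $m_j=b(x_{j-1}+x_{j+1})$, where $b=\rho/(1+\rho^2)$. For $3\le j\le p-2$, coordinates $j$ and $j+p$ of the limit are therefore independent, with variances $d(1+2b^2)$ and $d$. The sequence of these pairs is 2-dependent.

In (b), induction and symmetry give $m_j=0$. So $\tilde{\mathbf x}$ is independent of $\mathbf x$ and has independent coordinates. The covariance of $(\mathbf x,\tilde{\mathbf x})$ is the identity, and $\boldsymbol\Omega=\mathbb E[y^2(\mathbf x,\tilde{\mathbf x})(\mathbf x,\tilde{\mathbf x})^\top]$ is diagonal. For $j\ge3$, its entries at $j$ and $j+p$ are $\mathbb E\tau^6$ and $d:=\mathbb E\tau^4$. Since $\tau$ is not constant, $\mathbb E\tau^6>\mathbb E\tau^4\,\mathbb E\tau^2=d$.

In both settings, apart from at most four indices, $\sqrt{n/d}\,W_j$ converges in law to $\sigma|N|-|N'|$. Here $N,N'$ are independent standard Gaussians and $\sigma>1$. Let $P_+(\theta)$ and $P_-(\theta)$ be the probabilities that this limit is above $\theta$ and below $-\theta$. Then
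$$\frac{P_-(\theta)}{P_+(\theta)}\le\frac{\mathbb P(|N'|>\theta)}{\mathbb P(|N'|\le1)\,\mathbb P(\sigma|N|>\theta+1)}\longrightarrow0\qquad(\theta\to\infty).$$

**Selection.** Fix $\theta>0$ with $3P_-<\min(qP_+,1/50)$. By the law of large numbers for the Gaussian limit, if $n(p)$ grows fast enough, the proportions of the $\sqrt{n/d}\,W_j$ above $\theta$ and below $-\theta$ converge in probability to $P_+$ and $P_-$.

Let $S=\{j:\sqrt{n/d}\,W_j>\theta\}$ and $k=\lceil3pP_-\rceil$. For large $p$, (13) gives $t_k\ge3P_-/2$, while $\max_{j\in S}\pi_j\le P_-+o_P(1)$. With probability tending to one,
$$V^{\mathbf t}(S)\le k-1\le q|S|.$$
KOPI then selects at least $|S|=(P_++o_P(1))\,p$ variables. At most two variables are non-null, so the FDP tends to one. ∎
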